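\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dw}{d_{\mathrm{W}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cF}{\mathcal{F}}

\title{A Computational Threshold for Learning Atomic Interventions\\ under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the effect of an identifiable intervention on one variable of a causal Bayesian network can be learned from observations in polynomial time. Known algorithms take time exponential in the size of the largest c-component. We allow c-components of any size, hidden variables of any cardinality, and any directed graph of bounded in-degree. Suppose that each observable has at most $\Delta$ hidden parents, and that these change the probability of any of its values by a factor of at most $\Gamma$. We show that the problem has a computational threshold at
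\[
\Gamma=1+\sqrt{2\pi/\Delta}+O(\Delta^{-1}\log\Delta).
\]
\begin{enumerate}
\item[(i)] Below the threshold, under a local positivity condition, least squares regression learns an evaluator and a generator for the whole interventional distribution in polynomial time.
\item[(ii)] Above the threshold, estimating a single interventional probability to constant accuracy is as hard as learning parity with noise, even in strictly positive binary models.
\end{enumerate}
To first order, the threshold is the noise level at which Boolean formulas stop computing reliably. We also settle the case of arbitrary constant $\Gamma$ for every minor-closed class of confounding graphs. Under the same hardness assumption, learning is possible in polynomial time if and only if the class has bounded pathwidth.
\end{abstract}

\section{Introduction}

A causal effect can be determined by the distribution of the data and still be out of reach of any efficient method. Consider a hospital that records thousands of measurements for each patient and wants to know what would happen if it always prescribed a certain drug. Two measurements may share an unrecorded cause, such as a gene or an instrument. Even if each measurement has only three or four such causes, chains of them will typically link most of the record together. The formula for the effect of the drug then involves conditional probabilities given thousands of variables, and these cannot be tabulated. Whether they can be learned in some other way is a computational question.

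We study this question for \emph{causal Bayes nets} \cite{Pearl}. Such a model has $n$ observable variables, each drawn from a distribution that depends on its observable and hidden parents. The joint law $P$ of the observables is the \emph{observational distribution}. An \emph{atomic intervention} replaces the mechanism of one variable $X$ by a constant $x$, and the resulting law $P_x$ of the other observables is the \emph{interventional distribution}. The graph is known, the mechanisms are unknown, and the learner receives independent samples from $P$. There are three natural tasks.
\begin{enumerate}
\item \textbf{(Evaluation)} Output a program that computes the mass function of a distribution close to $P_x$.
\item \textbf{(Generation)} Output a program that samples from a distribution close to $P_x$.
\item \textbf{(Estimation)} Approximate the number $P_x(Y=y)$ for one observable $Y$.
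\end{enumerate}
A solution to the second task gives a solution to the third.

Tian and Pearl \cite{TP} determined the graphs for which $P_x$ is a function of $P$. Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran \cite{BGKMV} began the computational study of this setting and gave algorithms for evaluation and generation. Their bounds, like those of the sequel \cite{BGKRV}, are exponential in the size of the largest \emph{c-component}, a maximal set of observables linked by chains of hidden common causes. The identification theory has no such restriction, and in the example above one c-component contains most of the variables.

We show that large c-components need not be an obstacle. What matters is whether the hidden variables are strong enough to carry a long computation that the observer cannot see. If they are, causal inference is cryptographically hard. If they are slightly weaker, a simple regression algorithm succeeds.

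\section{Our Contributions}\label{sec:results}

Let $G$ be an acyclic directed mixed graph (ADMG) on observables $V_1,\dots,V_n$, which take values in an alphabet $\Sigma$ of size $q\ge2$. Formal definitions are in Section~\ref{sec:prelim}. Each bidirected edge represents a hidden parent of its two endpoints. The bidirected edges form the \emph{confounding graph} $H$, whose connected components are the c-components. We write $d$ for a bound on the in-degree of the directed part and $\Delta\ge2$ for a bound on the degree of $H$. For a set $A$ of observables, $\Pa^+(A)$ consists of $A$ and the observable parents of its members.

The first assumption is the criterion of \cite{TP}, which is necessary and sufficient for $P_x$ to be identifiable in positive models.

\begin{assumption}[Identifiability]\label{ass:id}
The c-component of $X$ contains no child of $X$.
\end{assumption}

In \cite{BGKMV}, every assignment to the c-component of $X$ and its parents must have probability above $\alpha$. For a large c-component this makes $\alpha$ exponentially small. We ask for positivity near $X$ only.

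\begin{assumption}[Local $\alpha$-positivity]\label{ass:pos}
Let $A$ consist of $X$ and its children. Every assignment to $\Pa^+(A)$ has probability at least $\alpha$ under $P$.
\end{assumption}

We measure the strength of confounding by a likelihood ratio, in the spirit of Rosenbaum's sensitivity model \cite{Rosenbaum}. Let $p_i(a\mid z,u)$ be the probability that $V_i=a$ when its observable parents equal $z$ and its hidden parents equal $u$.

\begin{assumption}[$\Gamma$-bounded confounding]\label{ass:gamma}
For all $i,a,z,u,u'$ we have $p_i(a\mid z,u)\le\Gamma\,p_i(a\mid z,u')$.
\end{assumption}

This does not restrict the dependence on observable parents, which may be deterministic. Every model whose mechanisms are bounded below by a constant satisfies it with a constant $\Gamma$.

We say that a family of instances satisfying these assumptions is \emph{efficiently learnable} if the following holds for all fixed $d$ and $q$. Some algorithm, given $G,X,x,\alpha,\eps$ and samples from $P$, runs in time $\poly(n,1/\alpha,1/\eps)$ and outputs a polynomial-time evaluator and generator for a distribution $\hat P_x$, and $\dtv(P_x,\hat P_x)\le\eps$ with probability at least $9/10$. The polynomial may not depend on the cardinalities of the hidden variables.

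\subsection{Algorithms}

Define
\begin{equation}\label{eq:lambda}
\lambda(\Gamma,\Delta)=(\Gamma-1)\cdot\min\left\{\sqrt{\frac{\Delta-1}{4\Gamma}},\ \ \sqrt{\frac{\Delta}{2\pi}}+\frac{1+\ln\Delta}{6}\right\}.
\end{equation}

\begin{theorem}[Evaluation and Generation]\label{thm:learn}
Fix $\Delta$ and $\Gamma$ with $\lambda(\Gamma,\Delta)<1$. The instances with confounding degree at most $\Delta$ that satisfy Assumptions~\ref{ass:id}--\ref{ass:gamma} are efficiently learnable.
\end{theorem}

The algorithm regresses each variable on features indexed by the connected subsets of $H$ of logarithmic size that contain it. There are polynomially many such sets. The hidden variables are never reconstructed. The main work is to prove that these features suffice, although the true conditional distribution may depend on every earlier variable.

The same algorithm handles every constant $\Gamma$ when $H$ has bounded pathwidth. The directed part of the graph remains arbitrary, so the network as a whole may have large treewidth.

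\begin{theorem}\label{thm:path}
Fix any $\Delta$, $\Gamma$ and $w$. The instances that satisfy Assumptions~\ref{ass:id}--\ref{ass:gamma} and whose confounding graph has degree at most $\Delta$ and pathwidth at most $w$ are efficiently learnable.
\end{theorem}

\subsection{Lower Bounds}

Our lower bounds use the standard assumption that learning parity with noise (LPN) at some constant noise rate is hard for polynomial time. For odd $k$ let
\[
a_k=k\,2^{1-k}\binom{k-1}{(k-1)/2}=\sqrt{2k/\pi}\,\bigl(1+O(1/k)\bigr).
\]

\begin{theorem}\label{thm:hard}
Assume LPN. Fix an odd $k$ with $3\le k\le\Delta-1$, and fix $\Gamma>(a_k+1)/(a_k-1)$. There are constants $\alpha,\eps>0$ such that no polynomial-time algorithm solves any of the three tasks, with error $\eps$ and success probability $2/3$, on all instances with confounding degree at most $\Delta$ that satisfy Assumptions~\ref{ass:id}--\ref{ass:gamma}. This holds even if all observable and hidden variables are binary, $H$ is a forest, $d\le k+1$, and every mechanism is bounded below by $1/(\Gamma+1)$.
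\end{theorem}

The idea is that a hidden variable can serve as a one-time pad between its two children. A tree of confounders can therefore evaluate a formula while showing only random bits. Assumption~\ref{ass:gamma} forces the gates to be noisy, but above the threshold majority gates correct the noise. We let two trees compute the same secret parity and feed it to $X$ and to $Y$. To an efficient observer, the resulting correlation looks like an effect of $X$ on $Y$.

Let $\Gamma_c(\Delta)$ be the supremum of those $\Gamma$ for which the instances with parameters $\Delta$ and $\Gamma$ are efficiently learnable. Take $k$ to be the largest odd integer below $\Delta$. Theorems~\ref{thm:learn} and~\ref{thm:hard} then give our main result.

\begin{corollary}[The threshold]\label{cor:threshold}
Assuming LPN, $\Gamma_c(\Delta)=1+\sqrt{2\pi/\Delta}+O(\Delta^{-1}\log\Delta)$ as $\Delta\to\infty$.
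\end{corollary}

The two bounds are also informative for small degrees.
\begin{center}
\begin{tabular}{l|cccc}
$\Delta$ & 4 & 6 & 10 & 100\\ \hline
efficiently learnable for $\Gamma$ below & 3 & 2.37 & 1.92 & 1.22\\
hard for $\Gamma$ above & 5 & 3.29 & 2.37 & 1.29
\end{tabular}
\end{center}

A minor-closed class of graphs either has bounded pathwidth or contains every forest \cite{RS}. So Theorems~\ref{thm:path} and~\ref{thm:hard} give a dichotomy.

\begin{corollary}[The dichotomy]\label{cor:dichotomy}
Assume LPN, and let $\mathcal H$ be a minor-closed class of graphs. The instances with $H\in\mathcal H$ are efficiently learnable for all fixed $\Delta$ and $\Gamma$ if and only if $\mathcal H$ has bounded pathwidth.
\end{corollary}

We do not determine $\Gamma_c(\Delta)$ exactly for fixed $\Delta\ge3$. The exponents of our polynomials are large, whereas \cite{BGKMV} uses nearly linearly many samples on small c-components and needs no bound on $\Gamma$. For large c-components some such bound is unavoidable, since without one the problem is hard even on paths (Remark~\ref{rem:path}).

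\subsection{Previous Work}

The closest works are \cite{BGKMV,BGKRV}. The second treats interventions on a bounded set of variables by means of the ID algorithm \cite{SP}. It also shows that evaluating high-dimensional marginals is hard for statistical zero knowledge. That obstacle arises without hidden variables, and does not apply to generation or estimation. Bounded c-components are also assumed by Acharya et al.~\cite{ABDK}, who learn from experiments. Semiparametric theory \cite{BNS,NGL,Wei} covers general graphs, but studies the large-sample behaviour of estimators for a fixed graph. We know of no earlier polynomial-time guarantee that allows both arbitrarily large c-components and an arbitrary directed part of bounded in-degree. Corollary~\ref{cor:threshold} is an analogue, for causal inference, of the threshold for approximate counting found by Weitz and Sly \cite{Weitz,Sly}.

Our upper bounds use tools from the study of spin systems. The property that we call stability is a form of coupling independence \cite{CZ}. We deduce zero-freeness from it by an induction in the style of Dobrushin and Shlosman \cite{DS}, choosing a boundary with few disagreements as in \cite{CFGZZ}. The passage from zero-freeness to a sum over small connected sets is the interpolation method of Barvinok \cite{BarBook} and Patel and Regts \cite{PR}. For the partition functions that arise here, Barvinok \cite{BarZeros} gives a zero-free disc when $\ln\Gamma$ is at most a small multiple of $\Delta^{-1/2}$. The optimal constant comes from our martingale recursion in Section~\ref{sec:stable}. Section~\ref{sec:path} uses disagreement percolation \cite{BM}. Polynomial approximation has been used to learn other latent variable models, notably restricted Boltzmann machines \cite{BKM,GKK}.

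Our lower bound combines three older ideas. Reliable computation with noisy majority gates is due to von Neumann \cite{vN}, and the noise level in Theorem~\ref{thm:hard} is the exact threshold for noisy formulas \cite{HW,ES}. Noisy parities give hardness of distribution learning in \cite{KMRRSS,MR}. Robins and Ritov \cite{RR} hide a common dependence of treatment and outcome on covariates to prove statistical impossibility in unrestricted models.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We identify $V_i$ with $i$, and assume that $1,\dots,n$ is a topological order. For an assignment $v$ we write $v_A$ for its restriction to $A$, $v_{<i}$ for its first $i-1$ coordinates, and $v^x$ for the result of overwriting the coordinate of $X$ by $x$. The set of edges of $H$ at $i$ is $\partial i$. Total variation distance is $\dtv$. For distributions on a finite product space, $\dw(\pi,\pi')$ is the least expected Hamming distance under a coupling. It is jointly convex. By Kantorovich duality, it equals the maximum of $|\pi(\Phi)-\pi'(\Phi)|$ over functions $\Phi$ that are $1$-Lipschitz for Hamming distance, where $\pi(\Phi)$ denotes the expectation.

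\paragraph{Causality.} A causal Bayes net on $G$ has independent hidden variables $U_e$, one for each edge $e$ of $H$, with finite domains of arbitrary size. It also has a mechanism $p_i(a\mid v_{\Pa(i)},u)$ for each $i$, which depends on $u$ only through $u_{\partial i}$. Then
\[
P(v)=\E_U\prod_i p_i(v_i\mid v_{\Pa(i)},U),\qquad
P_x(v_{[n]\setminus X})=\E_U\prod_{i\ne X}p_i(v_i\mid v^x_{\Pa(i)},U).
\]
Let $m_j(v)=\max_u p_j(v_j\mid v_{\Pa(j)},u)$. Put $f^v_j(u)=p_j(v_j\mid v_{\Pa(j)},u)/m_j(v)$ if $m_j(v)>0$, and $f_j^v=1$ otherwise. By Assumption~\ref{ass:gamma}, $f_j^v$ takes values in $[1/\Gamma,1]$. Define
\begin{equation}\label{eq:cond}
c_i(a\mid v_{<i})=\frac{\E_U\bigl[p_i(a\mid v_{\Pa(i)},U)\prod_{j<i}f_j^v(U)\bigr]}{\E_U\bigl[\prod_{j<i}f_j^v(U)\bigr]}.
\end{equation}
This equals $P(V_i=a\mid v_{<i})$ whenever $P(v_{<i})>0$. In \eqref{eq:cond}, the factors outside the c-component of $i$ cancel by independence. Telescoping therefore gives, for each c-component $C$, the factorization of \cite{TP}:
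\begin{equation}\label{eq:tian}
\prod_{i\in C}c_i(v_i\mid v_{<i})=\E_U\prod_{i\in C}p_i(v_i\mid v_{\Pa(i)},U).
\end{equation}

\paragraph{Systems.} The next definition describes the posterior laws of the hidden variables.

\begin{definition}
A \emph{$\Gamma$-system} on $H$ consists of a prior $\mu_e$ on a finite set for each edge $e$, and a positive factor $f_j(u_{\partial j})$ with $\max f_j\le\Gamma\min f_j$ for each vertex $j$. Its \emph{Gibbs measure} is
\[
\pi(u)\ \propto\ \prod_e\mu_e(u_e)\prod_jf_j(u_{\partial j}).
\]
An edge is \emph{pinned} if its prior is a point mass. For an assignment $\tau$ to some edges, $\pi^\tau$ is the Gibbs measure after pinning those edges to $\tau$.

We call $H$ \emph{$K$-stable at $\Gamma$} if $\dw(\pi^{e\leftarrow a},\pi^{e\leftarrow a'})\le K$ for every $\Gamma$-system on $H$, every edge $e$, and all values $a,a'$.
\end{definition}

If $\tau$ has positive probability, then $\pi^\tau$ is the conditional law given $\tau$. A $\Gamma$-system remains one if we pin edges, replace a factor by $1$, substitute constants for arguments of a factor, or raise the factors to a power in $[0,1]$.

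\paragraph{Regression.} We need the following distribution-free bound.

\begin{theorem}[{\cite[Theorem 11.3]{GKKW}}]\label{thm:ls}
Let $(Z,B)$ be a random pair with $B\in[0,1]$, let $r(z)=\E[B\mid Z=z]$, and let $\cF$ be a linear space of functions of dimension at most $J$. Let $\hat r$ be a least squares fit in $\cF$ to $N$ independent samples, truncated to $[-1,1]$. Then, for a universal constant $c$ and with norms in $L^2$ of the law of $Z$,
\[
\E\|\hat r-r\|^2\le c\,J\,\frac{1+\ln N}{N}+8\inf_{f\in\cF}\|f-r\|^2 .
\]
\end{theorem}

\section{Efficient Estimation}

We first show that every graph of degree at most $\Delta$ is stable when $\lambda(\Gamma,\Delta)<1$. We then show that stability yields a short linear approximation to the conditionals \eqref{eq:cond}. Finally we learn these conditionals and assemble $P_x$ from them.

\subsection{Stability below the Threshold}\label{sec:stable}

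\begin{lemma}\label{lem:mart}
Let $M$ be a sum of $k\ge1$ martingale differences, each of which lies, given the past, in an interval of length $1$. Then
\[
\E M^2\le\frac k4\qquad\text{and}\qquad \E|M|\le\sqrt{\frac{k+1}{2\pi}}+\frac{1+\ln k}{6}.
\]
\end{lemma}

\begin{proof}
Each difference $\xi_t$ has $|\xi_t|\le1$ and conditional variance at most $1/4$. This gives the first bound, and shows that the conditional mean of $|\xi_t|^3$ is at most $1/4$.

For the second bound we use Lindeberg's method. Let $Z$ be a standard Gaussian. For $0\le t\le k$ put $\sigma_t^2=(k-t+1)/4$ and $\phi_t(y)=\E|y+\sigma_tZ|$. Then $\phi_t''$ is twice the density of $\sigma_tZ$, so $\phi_t''\ge0$ and $\|\phi_t'''\|_\infty\le1/(2\sigma_t^2)$. Also $\phi_{t-1}(y)=\E\phi_t(y+Z/2)$ and $\E|Z/2|^3\le1/4$. Taylor's theorem gives
\begin{align*}
\E[\phi_t(y+\xi_t)\mid\text{past}]&\le\phi_t(y)+\tfrac18\phi_t''(y)+\tfrac1{24}\|\phi_t'''\|_\infty\\
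&\le\phi_{t-1}(y)+\tfrac1{12}\|\phi_t'''\|_\infty
\ \le\ \phi_{t-1}(y)+\frac1{6(k-t+1)}.
\end{align*}
Take $y=\xi_1+\dots+\xi_{t-1}$ and sum over $t$. The bound follows because $\phi_k(y)\ge|y|$ and $\phi_0(0)=\sqrt{(k+1)/(2\pi)}$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $M$ be as in Lemma~\ref{lem:mart} with $k\le\Delta-1$, and let $f$ be a random variable with values in $[1,\Gamma]$. Then $|\E[fM]|/\E f\le\lambda(\Gamma,\Delta)/2$.
\end{lemma}

\begin{proof}
Since $\E M=0$, we may subtract any constant from $f$ in the numerator. Subtracting $(\Gamma+1)/2$ and using $\E f\ge1$ bounds the ratio by $\frac{\Gamma-1}2\,\E|M|$. Subtracting $\bar f=\E f$ bounds it by $\sqrt{\mathrm{Var}(f)\,\E M^2}/\bar f$. Moreover
\[
\mathrm{Var}(f)\le(\Gamma-\bar f)(\bar f-1)\le\frac{(\Gamma-1)^2}{4\Gamma}\,\bar f^{\,2}.
\]
Lemma~\ref{lem:mart} now gives half of each of the two expressions in \eqref{eq:lambda}.
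\end{proof}

\begin{lemma}\label{lem:weak}
If $\lambda=\lambda(\Gamma,\Delta)<1$, then every graph of degree at most $\Delta$ is $\frac{1+\lambda}{1-\lambda}$-stable at $\Gamma$.
\end{lemma}

\begin{proof}
We prove the following by induction on the total number of unpinned edges.
\begin{quote}
$(*)$ If two $\Gamma$-systems differ only in the factor at a vertex $j$, and $j$ has at most $\Delta-1$ unpinned edges, then their Gibbs measures satisfy $\dw(\pi,\pi')\le\lambda/(1-\lambda)$.
\end{quote}
Let $e_1,\dots,e_k$ be the unpinned edges at $j$. If $k=0$ then $\pi=\pi'$. Otherwise let $\nu$ be the Gibbs measure with the factor at $j$ replaced by $1$. Fix a $1$-Lipschitz $\Phi$, and consider under $\nu$ the martingale
\[
M_t=\nu(\Phi\mid u_{e_1},\dots,u_{e_t})-\nu(\Phi).
\]
Pin $e_1,\dots,e_{t-1}$, and compare two values $a,a'$ for $e_t=\{j,l\}$. The only factor of $\nu$ that reads $e_t$ is $f_l$. Take a sample from the system with $e_t$ pinned to $a'$, and overwrite that coordinate by $a$. This changes $\Phi$ by at most $1$. The result is a sample from the system with $e_t$ pinned to $a$ and with $a'$ substituted into $f_l$. Now $l$ has at most $\Delta-1$ unpinned edges, and the total number of unpinned edges has decreased. So the induction hypothesis compares this system with the one having $e_t$ pinned to $a$ and the original $f_l$. It follows that, given the past, $M_t$ lies in an interval of length
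\[
1+\frac{\lambda}{1-\lambda}=\frac1{1-\lambda}.
\]

The factor $f_j$ is determined by $u_{e_1},\dots,u_{e_k}$, so $\pi(\Phi)-\nu(\Phi)=\nu(f_jM_k)/\nu(f_j)$. By Lemma~\ref{lem:tilt}, after rescaling, this is at most $\lambda/(2(1-\lambda))$ in absolute value. The same bound holds for $\pi'$, which proves $(*)$.

Finally, changing the value of a pinned edge amounts to overwriting one coordinate and changing the factors at its two endpoints, one after the other. By $(*)$ the total cost is at most $1+2\lambda/(1-\lambda)$.
\end{proof}

The edges at $j$ need not be independent under $\nu$. The martingale makes this irrelevant, so the bound does not depend on the girth of $H$.

\subsection{From Stability to Local Approximation}

\begin{lemma}\label{lem:zero}
Let $H$ have degree at most $\Delta$ and be $K$-stable at $\Gamma$, with $K\ge1$. There is $\delta=\delta(K,\Delta)>0$ with the following property. Let $\pi$ be the Gibbs measure of a $\Gamma$-system on $H$, and let $\Xi=\sum_j\xi_j(u_{\partial j})$, where the $\xi_j$ are complex functions with $|\xi_j|\le\delta$. Then $\pi(e^\Xi)\ne0$. Moreover $|\pi(he^\Xi)|\le2|\pi(e^\Xi)|$ for every vertex $i$ and every function $h(u_{\partial i})$ with values in $[0,1]$.
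\end{lemma}

\begin{proof}
Set $R=\lceil8K\rceil$, $B=2\Delta^R$, $\eta=1/(20B)$ and $\delta=\eta/(40B)$. For an assignment $\tau$ to a set $\Lambda$ of edges, put $g(\tau)=\pi^\tau(e^\Xi)$. We show by downward induction on $|\Lambda|$ that
\begin{enumerate}
\item[(a)] $g(\tau)\ne0$, and
\item[(b)] $|g(\tau')-g(\tau)|\le\eta|g(\tau)|$ whenever $\tau'$ is an assignment to $\Lambda$ differing from $\tau$ on one edge.
\end{enumerate}
Assume both statements for all larger sets. Let $F$ be a set of at most $B$ edges outside $\Lambda$, and let $\sigma,\sigma'$ be assignments to $F$ at Hamming distance $t$. Changing one edge at a time gives
\begin{equation}\label{eq:steps}
|g(\tau\sigma')-g(\tau\sigma)|\le\bigl((1+\eta)^t-1\bigr)|g(\tau\sigma)|\le2\eta t\,|g(\tau\sigma)|.
\end{equation}
Hence all the numbers $g(\tau\sigma)$ lie within distance $|g_0|/10$ of any one of them, $g_0$. Since $g(\tau)$ is a convex combination of these numbers,
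\begin{equation}\label{eq:compare}
|g(\tau\sigma)|\le2|g(\tau)|\qquad\text{for every }\sigma.
\end{equation}
Both inequalities are trivial if $F$ is empty.

If $\Lambda$ contains every edge, then $g(\tau)$ is an exponential and (a) holds. Otherwise (a) follows from \eqref{eq:compare} with $F$ a single edge.

For (b), let $\tau$ and $\tau'$ differ on the edge $e_0$. By stability, $\pi^\tau$ and $\pi^{\tau'}$ have a coupling with at most $K$ disagreements in expectation. For $1\le r\le R$, let $I_r$ be the set of vertices at distance less than $r$ from an endpoint of $e_0$, and let $F_r$ be the set of edges with exactly one endpoint in $I_r$. All these sets have size at most $B$. The sets $F_r$ are disjoint and avoid $e_0$. Choose $r$ so that $F_r$ has at most $1/8$ disagreements in expectation. Let $\sigma,\sigma'$ be the restrictions of the coupled samples to $F=F_r\setminus\Lambda$. Then $g(\tau)=\E g(\tau\sigma)$ and $g(\tau')=\E g(\tau'\sigma')$.

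Once all of $F_r$ is pinned, the edges inside $I_r$ are independent of those outside. Thus $g(\tau\sigma')=g_{\rm in}g_{\rm out}$ and $g(\tau'\sigma')=g'_{\rm in}g_{\rm out}$, with the same outer factor. Each inner factor is an average of $\exp(\sum_{j\in I_r}\xi_j)$, and so lies within $2B\delta=\eta/20$ of $1$. Therefore
\[
|g(\tau'\sigma')-g(\tau\sigma')|\le\tfrac\eta8\,|g(\tau\sigma')|.
\]
Combining this with \eqref{eq:steps} and \eqref{eq:compare}, and averaging over the coupling, we get
\[
|g(\tau')-g(\tau)|\le2|g(\tau)|\left(\frac\eta8+\frac{2\eta}8\right)\le\eta|g(\tau)|.
\]
This completes the induction. Now take $\Lambda=\emptyset$. Statement (a) says that $\pi(e^\Xi)\neq0$. Also $\pi(he^\Xi)$ is an average of $h(\sigma)g(\sigma)$ over assignments $\sigma$ to $\partial i$, so \eqref{eq:compare} gives the last assertion.
\end{proof}

\begin{definition}[Local features]
The space $\cF_i(L)$ is spanned by the indicator functions of assignments to $\Pa^+(C)\setminus\{i\}$, where $C$ ranges over the subsets of $\{1,\dots,i\}$ that contain $i$, are connected in $H$, and have at most $L$ elements.
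\end{definition}

Every such $C$ is traced by a walk from $i$ of length at most $2L-2$. So $\cF_i(L)$ has a spanning set of size at most
\begin{equation}\label{eq:dim}
J=\Delta^{2L}q^{(d+1)L},
\end{equation}
which can be listed in time $\poly(n,J)$.

\begin{lemma}\label{lem:approx}
Let $H$ have degree at most $\Delta$ and be $K$-stable at $\Gamma$, and let Assumption~\ref{ass:gamma} hold. There is $C_0=C_0(K,\Delta,\Gamma)$ such that the following is true for $0<\zeta<1/2$ and $L\ge C_0\ln(1/\zeta)$. For every $i$ and $a$, some $f\in\cF_i(L)$ satisfies $|f(v_{<i})-c_i(a\mid v_{<i})|\le\zeta$ for all $v_{<i}$.
\end{lemma}

\begin{proof}
Fix $v_{<i}$. Put $h=p_i(a\mid v_{\Pa(i)},U)$, $\psi_j=\ln f_j^v(U)$ and $\Psi=\sum_{j<i}\psi_j$. For complex $z$ define
\[
\Theta_v(z)=\frac{\E_U[he^{z\Psi}]}{\E_U[e^{z\Psi}]},
\]
so that $\Theta_v(1)=c_i(a\mid v_{<i})$. Let $\Omega$ be the set of points at distance less than $\delta/(1+\ln\Gamma)$ from $[0,1]$. For $z\in\Omega$, let $t$ be the nearest point of $[0,1]$. Apply Lemma~\ref{lem:zero} with factors $(f_j^v)^t$ and $\xi_j=(z-t)\psi_j$ for $j<i$, and with factor $1$ and $\xi_j=0$ for $j\ge i$. It shows that $\Theta_v$ is holomorphic on $\Omega$ and bounded there by $2$.

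The set $\Omega$ is open, bounded and convex. Let $\varphi$ be a conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$, and let $y_0=\varphi^{-1}(1)$. Both depend only on $K,\Delta,\Gamma$. Write $\Theta_v(\varphi(y))=\sum_tb_t(v)y^t$. Cauchy's estimate gives $|b_t(v)|\le2$, so for a suitable $C_0$,
\[
\Bigl|c_i(a\mid v_{<i})-\mathrm{Re}\sum_{t<L}b_t(v)y_0^t\Bigr|\le\frac{2|y_0|^L}{1-|y_0|}\le\zeta .
\]
Since $\varphi(0)=0$, each $b_t(v)$ is a linear combination of the real numbers $\Theta_v(0),\dots,\Theta_v^{(t)}(0)$, with coefficients that do not depend on $v$. It remains to show that $v\mapsto\Theta_v^{(t)}(0)$ belongs to $\cF_i(L)$ for $t<L$.

The function $\Theta_v(z)$ is the derivative at $s=0$ of $\ln\E_U e^{sh+z\Psi}$. Hence
\[
\Theta_v^{(t)}(0)=\sum_{j_1,\dots,j_t<i}\kappa(h,\psi_{j_1},\dots,\psi_{j_t}),
\]
where $\kappa$ is the joint cumulant under the product law of $U$. Let $C=\{i,j_1,\dots,j_t\}$. If $C$ is not connected in $H$, then the arguments of $\kappa$ split into two independent groups and the cumulant vanishes. If $C$ is connected, then $|C|\le L$, and the cumulant depends on $v$ only through $\Pa^+(C)\setminus\{i\}$.
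\end{proof}

\subsection{Learning the Interventional Distribution}

Let $S$ be the c-component of $X$. Following \cite{BGKMV}, we realize $P_x$ as a marginal of a distribution that is sampled one coordinate at a time:
\begin{equation}\label{eq:D}
D(v)=\prod_{i\in S}c_i(v_i\mid v_{<i})\prod_{i\notin S}c_i(v_i\mid v^x_{<i}).
\end{equation}
Given conditional distributions $\hat c_i$, let $\hat D$ be defined by \eqref{eq:D} with $\hat c_i$ in place of $c_i$, and let $\hat P_x$ be its marginal on the variables other than $X$.

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{ass:id}--\ref{ass:gamma} hold, and put $\alpha_0=\alpha^{1+\log_2\Gamma}$. Then
\[
\dtv(P_x,\hat P_x)\le\frac1{\alpha_0}\sum_{i=1}^n\E_{v\sim P}\,\dtv\bigl(c_i(\cdot\mid v_{<i}),\hat c_i(\cdot\mid v_{<i})\bigr).
\]
\end{lemma}

\begin{proof}
No member of $S$ has $X$ as a parent. So \eqref{eq:tian}, together with the independence of the hidden variables, gives
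\[
D(v)=\E_U\Bigl[p_X(v_X\mid v_{\Pa(X)},U)\prod_{i\ne X}p_i(v_i\mid v^x_{\Pa(i)},U)\Bigr].
\]
Summing over $v_X$ shows that $P_x$ is the marginal of $D$.

Let $A$ be as in Assumption~\ref{ass:pos}, and put $Q(v)=\E_U\prod_{i\notin A}p_i(v_i\mid v_{\Pa(i)},U)$. For fixed $v_A$, this is a probability distribution on the remaining coordinates. Consequently
\[
\alpha\le P(v_{\Pa^+(A)})\le\prod_{i\in A}m_i(v)\qquad\text{for every }v.
\]
Assumption~\ref{ass:pos} also forces $|A|\le\log_2(1/\alpha)$. Hence $\prod_{i\in A}p_i(v_i\mid v_{\Pa(i)},u)\ge\alpha\Gamma^{-|A|}\ge\alpha_0$ for all $v$ and $u$, and so $P\ge\alpha_0Q$. On the other hand, $D(v)\le Q(v)$ and $P_x(v_{[n]\setminus X})\le Q(v^x)$. Thus for $v\sim D$, the laws of $v$ and of $v^x$ are both at most $P/\alpha_0$ pointwise.

Couple the sequential samplers for $D$ and $\hat D$ optimally at each step. The probability that they first differ at step $i$ is at most the expectation, over $v\sim D$, of $\dtv(c_i,\hat c_i)$ evaluated at $v_{<i}$ if $i\in S$ and at $v^x_{<i}$ otherwise. Change measure to $P$ and sum over $i$.
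\end{proof}

\paragraph{Algorithm.} The parameters are $L$ and $N$.
\begin{enumerate}
\item Draw $N$ samples from $P$.
\item For each $i$ and $a$, fit the indicator of $V_i=a$ by least squares in $\cF_i(L)$. Truncate the fit to $[-1,1]$ and call the result $\hat r_{i,a}$.
\item Let $\hat c_i(\cdot\mid v_{<i})$ be the Euclidean projection of $(\hat r_{i,a}(v_{<i}))_{a\in\Sigma}$ onto the probability simplex.
\item To evaluate $\hat P_x$, sum $\hat D$ over the $q$ values of $X$. To generate from $\hat P_x$, sample from $\hat D$ one coordinate at a time and discard $X$.
\end{enumerate}

\begin{theorem}\label{thm:stable}
Fix $K$, $\Delta$ and $\Gamma$. The instances that satisfy Assumptions~\ref{ass:id}--\ref{ass:gamma} and whose confounding graph has degree at most $\Delta$ and is $K$-stable at $\Gamma$ are efficiently learnable.
\end{theorem}

\begin{proof}
Take $\zeta=\alpha_0\eps/(15nq)$ and $L=\lceil C_0\ln(1/\zeta)\rceil$. Then $J$ in \eqref{eq:dim} is $\poly(n,1/\alpha,1/\eps)$. Choose a polynomial $N$ with $cJ(1+\ln N)/N\le\zeta^2$. By Theorem~\ref{thm:ls} and Lemma~\ref{lem:approx}, each $\hat r_{i,a}$ has expected squared error at most $9\zeta^2$ under $P$. Projection onto the simplex does not increase the Euclidean distance to $c_i$. By Cauchy--Schwarz, each term of the sum in Lemma~\ref{lem:transfer} then has expectation at most $3q\zeta/2$. Hence $\E\,\dtv(P_x,\hat P_x)\le\eps/10$, and Markov's inequality gives the required success probability.

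Each fit solves a rational linear system of polynomial size. Each call to the evaluator or generator computes $O(nq)$ conditional distributions, in polynomial time each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Combine Lemma~\ref{lem:weak} with Theorem~\ref{thm:stable}.
\end{proof}

\section{Lower Bound}

In this section bits take the values $\pm1$. For $s\in\{0,1\}^m$ let $\chi_s(w)=\prod_rw_r^{s_r}$. We use LPN in its decision form \cite{BFKL}.

\begin{assumption}[LPN]
There is a rational $\rho\in(0,1)$ for which no randomized $\poly(m)$-time algorithm distinguishes the following two cases with constant advantage. The algorithm receives independent samples $(w,\ell)$, with $w$ uniform in $\{\pm1\}^m$ and $\ell\in\{\pm1\}$. In the \emph{planted} case $\E[\ell\mid w]=\rho\chi_s(w)$, for one uniformly random secret $s$. In the \emph{null} case $\E[\ell\mid w]=0$.
\end{assumption}

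Fix $k$ and $\Gamma$ as in Theorem~\ref{thm:hard}, and put $\theta=(\Gamma-1)/(\Gamma+1)$. The hypothesis on $\Gamma$ says exactly that $\theta a_k>1$.

A \emph{noisy formula} is a rooted tree of gates. A leaf has a label $r\in[m]$ and computes $w_r^{s_r}$. Every other gate computes either the product of two inputs or the majority of $k$ inputs. The \emph{value} $T_i$ of gate $i$, which it passes on toward the root, is the computed bit times an independent noise sign of mean $\theta$. The formula computes a function $\chi$ \emph{with bias $b$} if its root value has mean $b\chi(w)$ for every $w$. The next lemma is von Neumann's construction, specialized to parity.

\begin{lemma}\label{lem:formula}
There is $b_0\in(0,\theta]$ such that, for every $m$, one can construct in time $\poly(m)$ a noisy formula that computes $\chi_s$ with bias at least $b_0$. The labelled tree and the bias do not depend on $s$.
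\end{lemma}

\begin{proof}
Joining $k$ copies of a formula of bias $b$ by a majority gate gives a formula for the same function with bias
\[
F(b)=\theta\,\E\,\mathrm{Maj}(\beta_1,\dots,\beta_k),
\]
where the $\beta_j$ are independent signs of mean $b$. The polynomial $F$ is increasing on $[0,1]$, and $F(0)=0$. Each input is pivotal at $b=0$ with probability $a_k/k$, so $F'(0)=\theta a_k>1$. Hence there are $b_0\in(0,\theta]$ and $c'>1$ with $F(b)\ge\min\{c'b,b_0\}$ on $[0,1]$.

A leaf has bias $\theta\ge b_0$. To compute a parity of several coordinates, split them into halves and construct formulas of bias at least $b_0$ for both. A product gate joins these with bias at least $\theta b_0^2$. A constant number of majority rounds restores the bias to at least $b_0$. Each of the $\lceil\log_2m\rceil$ levels multiplies the size by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
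Fix a rational $b$ with $0<b\le\min\{b_0,\rho/2\}$. Take two disjoint copies of the formula of Lemma~\ref{lem:formula}. Lower the mean of the noise at each root so that both formulas have bias exactly $b$.

\emph{The graph.} There are observables $W_1,\dots,W_m$ without parents, and one observable $V_i$ for each gate $i$. The observables at the two roots are $X$ and $Y$. A leaf with label $r$ has the parent $W_r$. If gate $j$ is an input to gate $i$, we add both $V_j\to V_i$ and $V_j\leftrightarrow V_i$. Finally we add $X\to Y$.

This graph has $\poly(m)$ vertices and does not depend on $s$. Its in-degree and confounding degree are at most $k+1\le\Delta$. Its confounding graph consists of the two trees and isolated vertices. The only child of $X$ lies in the other tree, so Assumption~\ref{ass:id} holds.

\emph{The planted models.} The variables $W_r$ and all hidden variables are uniform signs. For a gate $j$ other than a root, let $U_j$ be the hidden variable on its edge toward the root, and set
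\[
V_j=T_jU_j .
\]
At a root set $V_j=T_j$. These are valid mechanisms, because a gate recovers the value of each input $j$ as $V_jU_j$. The mechanism of $Y$ ignores $X$. All mechanism probabilities lie between $(1-\theta)/2=1/(\Gamma+1)$ and $(1+\theta)/2=\Gamma/(\Gamma+1)$. So Assumption~\ref{ass:gamma} holds, and Assumption~\ref{ass:pos} holds with $\alpha=(\Gamma+1)^{-2k-2}$.

The values $T_j$ are functions of $W$ and the noise signs alone. Each non-root gate observable is masked by its own $U_j$. These observables are therefore uniform, mutually independent, and independent of $(W,X,Y)$. Moreover
\begin{equation}\label{eq:planted}
P(X=x,Y=y\mid W=w)=\tfrac14\bigl(1+b\chi_s(w)(x+y)+b^2xy\bigr).
\end{equation}
For $s\ne0$, the intervention $X=1$ gives $P_1(Y=1)=1/2$.

\emph{The null model.} On the same graph, let every observable other than $Y$ be an independent uniform sign, and let $Y$ be $X$ times an independent sign of mean $b^2$. Since $b^2\le\theta$, this model satisfies the same assumptions. Here $P_1(Y=1)=(1+b^2)/2$.

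\emph{The reduction.} Given an LPN sample $(w,\ell)$, set $W=w$, choose the non-root gate observables uniformly, and choose $(X,Y)=(x,y)$ with probability
\[
\tfrac14\bigl(1+(b/\rho)\,\ell\,(x+y)+b^2xy\bigr).
\]
These four numbers sum to $1$, and are nonnegative because $b\le\rho/2$. In the planted case, averaging over $\ell$ gives \eqref{eq:planted}, so the result is an exact sample from the planted model. In the null case it is an exact sample from the null model.

Take $\eps=b^2/10$. Outside the event $s=0$, which has probability $2^{-m}$, the two values of $P_1(Y=1)$ differ by $5\eps$. So an estimate with error $\eps$ distinguishes the two cases. So does a generator with error $\eps$, by sampling from it.

Finally, suppose that we obtain an evaluator for $\hat P$ with $\dtv(\hat P,P_1)\le\eps$. Let $P^\circ$ be the interventional distribution of the null model, which is explicit. By sampling from $P^\circ$ we can estimate
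\[
\dtv(\hat P,P^\circ)=\E_{v\sim P^\circ}\max\{0,\,1-\hat P(v)/P^\circ(v)\}
\]
to within $\eps$. This distance is at most $\eps$ in the null case and at least $4\eps$ in the planted case. Each of the three tasks thus yields a distinguisher with constant advantage.
\end{proof}

\begin{remark}\label{rem:path}
Without Assumption~\ref{ass:gamma}, the gates may be noiseless. Each formula can then be replaced by the chain $T_r=T_{r-1}w_r^{s_r}$, with $T_0=1$, followed by one noisy root of bias $b$. The same proof gives hardness when every c-component is a path.
\end{remark}

\begin{remark}
The obstruction in Theorem~\ref{thm:hard} is computational. Models of bounded degrees with binary hidden variables have $O(n)$ parameters. A minimum distance estimate over a grid of parameters \cite{DL} finds, in exponential time, a distribution $P'$ with $\dtv(P,P')\le\alpha_0\eps/(2n)$ from polynomially many samples. If the $\hat c_i$ are the conditionals of $P'$, then each term of the sum in Lemma~\ref{lem:transfer} is at most $2\dtv(P,P')$. So polynomially many samples determine $P_x$ to within $\eps$ in these models, for every constant $\Gamma$.
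\end{remark}

\section{Confounding Graphs of Bounded Pathwidth}\label{sec:path}

By Theorem~\ref{thm:stable}, it suffices to prove that graphs of bounded degree and pathwidth are stable at every $\Gamma$. Declare each vertex \emph{closed} with probability $\gamma=1/\Gamma$ and \emph{open} otherwise, independently. The \emph{cluster} of an open vertex is its component in the subgraph of open vertices. The cluster of a closed vertex is empty.

\begin{lemma}\label{lem:perc}
If $H$ has degree at most $\Delta$ and the cluster of every vertex has expected size at most $\omega$, then $H$ is $(1+2\Delta\omega)$-stable at $\Gamma$.
\end{lemma}

\begin{proof}
For vertex sets $A\subseteq T$, let $N(T,A)$ be the expected size of the union of the clusters of the members of $A$ in $H[T]$. Consider two $\Gamma$-systems with the same priors, whose factors agree outside $A$ and equal $1$ outside $T$. We show by induction on $|T|$ that
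\begin{equation}\label{eq:perc}
\dw(\pi,\pi')\le\Delta\,N(T,A).
\end{equation}
This is clear if $A$ is empty. Otherwise pick $j\in A$. Let $T'=T\setminus\{j\}$, and let $A'$ consist of $A\setminus\{j\}$ and the neighbours of $j$ in $T$. Conditioning on the state of $j$ gives
\[
N(T,A)=\gamma N(T',A\setminus\{j\})+(1-\gamma)\bigl(1+N(T',A')\bigr).
\]
Let $\nu,\nu'$ be the Gibbs measures after replacing the factor at $j$ by $1$. The density of $\pi$ with respect to $\nu$ is a function of $u_{\partial j}$ and is at least $\gamma$. So $\pi=\gamma\nu+(1-\gamma)\tilde\nu$, where $\tilde\nu$ is a mixture of the measures $\nu^\sigma$ over assignments $\sigma$ to $\partial j$. The same is true of $\pi'$.

By induction, $\dw(\nu,\nu')\le\Delta N(T',A\setminus\{j\})$. To compare $\nu^\sigma$ with $(\nu')^{\sigma'}$, overwrite $\sigma'$ by $\sigma$ at a cost of at most $\Delta$, and substitute $\sigma'$ into the factors of the neighbours of $j$. The two systems now have the same priors and differ only on $A'$. So $\dw(\nu^\sigma,(\nu')^{\sigma'})\le\Delta+\Delta N(T',A')$. Convexity of $\dw$ gives \eqref{eq:perc}.

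Changing a pinned edge overwrites one coordinate and changes the factors at its two endpoints. Apply \eqref{eq:perc} with $A$ equal to these endpoints and $T$ equal to the whole vertex set.
\end{proof}

A \emph{path decomposition} is a sequence of vertex sets $B_1,B_2,\dots$, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty interval. The pathwidth is at most $w$ if there is such a sequence with bags of size at most $w+1$.

\begin{lemma}\label{lem:pw}
For all $b$, $\Delta$ and $\Gamma$ there is a finite $\omega_b$ such that, in every graph of degree at most $\Delta$ with a path decomposition into bags of size at most $b$, the cluster of each vertex has expected size at most $\omega_b$.
\end{lemma}

\begin{proof}
We use induction on $b$, with $\omega_0=0$. Select $B_1$, and then repeatedly select the next bag that is disjoint from the last one selected. By the interval property, the selected bags are pairwise disjoint. Every nonempty bag meets a selected bag. So deleting the vertices of the selected bags leaves a graph $H'$ with bags of size at most $b-1$.

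Fix a vertex $i$ and a bag $B_t$ containing it. The selected bags are entirely closed independently of one another, each with probability at least $\Gamma^{-b}$. Scan the selected bags of index at most $t$ in decreasing order, and those of index greater than $t$ in increasing order. Stop each scan at the first entirely closed bag, or when no bags remain. Let $Z$ be the union of the bags passed before stopping. Then $\E|Z|\le2b\Gamma^b$, and $Z$ is independent of the states of the vertices of $H'$.

If the cluster of $i$ is nonempty, the bags meeting it form an interval that contains $B_t$ and no entirely closed bag. Hence every deleted vertex in this cluster lies in $Z$. Each of its other vertices lies in a cluster of $H'$ that contains $i$ or a neighbour of $Z$. We may therefore take
\[
\omega_b=\omega_{b-1}+2b\Gamma^b(1+\Delta\omega_{b-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
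By Lemmas~\ref{lem:perc} and~\ref{lem:pw}, the confounding graph is $(1+2\Delta\omega_{w+1})$-stable at $\Gamma$. Apply Theorem~\ref{thm:stable}.
\end{proof}

\end{document}
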